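\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{examp}{Example}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{A Zero-Sum Proof for Multi-Server Coded Caching\\ in the Low Memory Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a linear network in which $L$ servers deliver $N$ files to $N$ users
with distinct requests. Each cache has the size of $1/N$ of a file, and any $L$
channel vectors are linearly independent. Shariatpanahi and Khalaj showed that
the optimal delivery time is $(N-1)/L$ when $L$ divides $N-1$. We give a
simpler, self-contained proof. If each user's cache is subtracted from its
requested file, the $N$ remainders sum to zero. It is then enough to serve
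$N-1$ users by channel inversion, because the last user overhears the sum of
their messages. One further change of basis removes the divisibility condition
and gives the same formula for every $1\le L\le N-1$.
\end{abstract}

\section{Introduction}

Coded caching, introduced by Maddah-Ali and Niesen \cite{MN}, fills the users'
memories in advance so that a later transmission can serve several different
requests at once. For a single server, $N$ files, $N$ users and caches of size
$M=1/N$, Chen, Fan and Letaief \cite{CFL} reached the optimal delivery time
$N-1$ by letting each user store a sum of sub-files.

Linear networks with $L$ servers were studied by Shariatpanahi, Motahari and
Khalaj \cite{SMK}, whose work includes the case $N=3$, $L=2$, $M=1/3$.
Shariatpanahi and Khalaj \cite{SK} then combined the placement of \cite{CFL}
with zero-forcing. For distinct requests and generic channels, they showed that
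the optimal delivery time at $M=1/N$ is $1$ if $L=N-1$ \cite[Theorem 1]{SK}, and
more generally $(N-1)/L$ if $L$ divides $N-1$ \cite[Theorem 2]{SK}. They also
solved the cases $(N,L)=(4,2)$ and $(5,3)$ by individual constructions. Their
proof, the only one we know of, works through a delivery table with $N$ rows.
In row $i$, user $i$ needs a sum of sub-files and every other user needs a
single sub-file. Each row therefore has its own family of normalized
zero-forcing vectors, and each user's decoding is checked in two cases. The
recent small-cache result \cite{VRJ} concerns a different model, with
non-interacting servers that hold their own libraries.

This paper replaces the delivery table by one identity: the requested files
minus the caches sum to zero. Delivery can then work on whole files, with one
fixed user doing all the overhearing. For $L=N-1$ the entire delivery phase is
the solution of one square linear system. The placement is that of \cite{CFL},
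scaling the streams so that an extra user hears their sum is an idea from
\cite{SMK,SK}, and the converse is the cut-set argument of \cite{MN,SMK}, which
we prove in the one case needed. What we add is the zero-sum reduction, and a
change of basis that covers all $L\le N-1$. Section \ref{Sec_Model} fixes the
model. Section \ref{Sec_Low} first proves both theorems of \cite{SK} and then
drops the divisibility condition. Section \ref{Sec_Conc} concludes, and the
Appendix transfers the results to the Gaussian channel at high power.

\section{System Model}\label{Sec_Model}

We use the linear network model of \cite{SMK,SK} and write
$[N]=\{1,\dots,N\}$. There are $L$ servers and $K$ users. Every server knows the
files $W_1,\dots,W_N$, which are independent uniform row vectors in $\F_q^f$.
A file thus has $F=f\log_2 q$ bits. As usual, files can be split evenly, that
is, our schemes may take $f$ to be a multiple of $NL$. When the servers send
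$\bx\in\F_q^L$, user $k$ receives
\begin{equation}
y_k=\bh_k^{\top}\bx .
\end{equation}
The channel vectors $\bh_k\in\F_q^L$ are known to all nodes during delivery.
They are in \emph{general position}, meaning that any $L$ of them are linearly
independent. This is the high-probability event on which the zero-forcing of
\cite{SK} relies. For independent uniform channel coefficients it fails with
probability at most $\binom{K}{L}/(q-1)$.

Before the requests are known, user $k$ stores a function $Z_k$ of the files,
of entropy at most $MF$ bits. It then requests the file $W_{d_k}$. As in
\cite{SK}, the requests $d_1,\dots,d_K$ are \emph{distinct}. The servers answer
with an $L\times n$ block $\bX$, and user $k$ must recover $W_{d_k}$ from $Z_k$
and $\bh_k^{\top}\bX$. The \emph{delivery time} is $T=n/f$, so that sending one
file over one link takes time $1$. The optimal delivery time is the least $T$
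with which some placement can serve all such request vectors.

\section{The Low Memory Regime}\label{Sec_Low}

Throughout this section $K=N\ge2$ and $M=1/N$. The first subsection contains
the whole proof of the two theorems of \cite{SK}. The second is needed only for
the remaining values of $L\le N-1$.

\subsection{Problem Parameters: $K=N$, $M=1/N$, $L$ Divides $N-1$}

We first illustrate the argument in the setting of \cite[Example 1]{SK}.

\begin{examp}\label{Ex_1}
Let $N=4$ and $L=3$, and let users $1,2,3,4$ request the files $A,B,C,D$. Cut
$A+B+C+D$ into quarters $(S_1,S_2,S_3,S_4)$ and store
\[
Z_1=(S_1,0,0,0),\quad Z_2=(0,S_2,0,0),\quad
Z_3=(0,0,S_3,0),\quad Z_4=(0,0,0,S_4).
\]
Write $\bh_4=c_1\bh_1+c_2\bh_2+c_3\bh_3$ and send the single block $\bX$ that
solves
\[
c_1\bh_1^{\top}\bX=A-Z_1,\qquad
c_2\bh_2^{\top}\bX=B-Z_2,\qquad
c_3\bh_3^{\top}\bX=C-Z_3 .
\]
This serves the first three users. User $4$ hears the sum of the right-hand
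sides, which is $Z_4-D$. All four users are thus served in time $T=1$.
\end{examp}

In general we send one such block for each group of $L$ users.

\begin{thm}[Shariatpanahi and Khalaj \cite{SK}]\label{Thm_1}
Let $K=N$ and $M=1/N$, with distinct requests and channel vectors in general
position. If $L$ divides $N-1$, the optimal delivery time equals $(N-1)/L$. In
particular, it equals $1$ for $L=N-1$.
\end{thm}

\begin{proof}
\emph{Placement.} Split the $f$ coordinates into $N$ equal parts. Let $Z_k$
equal $W_1+\dots+W_N$ on part $k$ and zero elsewhere, so that storing it takes
$F/N$ bits. User $k$ only needs to learn $U_k=W_{d_k}-Z_k$. The requested files
add up to $W_1+\dots+W_N$, and so do the caches. Hence
\begin{equation}\label{Eq_ZeroSum}
U_1+\dots+U_N=0 .
\end{equation}

\emph{Delivery.} For a set $G\subseteq[N-1]$ of $L$ users, write
$\bh_N=\sum_{k\in G}c_k\bh_k$. No $c_k$ is zero, since otherwise $L$ channel
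vectors would be dependent. The vectors $c_k\bh_k$ therefore form a basis, and
the servers can choose an $L\times f$ block $\bX_G$ with
\begin{equation}\label{Eq_Step}
c_k\bh_k^{\top}\bX_G=U_k\quad(k\in G),
\qquad\text{and hence}\qquad
\bh_N^{\top}\bX_G=\sum_{k\in G}U_k .
\end{equation}
Partition $[N-1]$ into $(N-1)/L$ such sets and send their blocks, each in time
$1$. Every user $k<N$ obtains $U_k$. User $N$ adds up what it hears and obtains
$U_1+\dots+U_{N-1}=-U_N$.

\emph{Converse.} Take any scheme and any distinct requests. Every file is
decoded by some user, so the caches and $\bX$ determine all the files. Since
$\bX$ consists of $LTf$ symbols,
\begin{equation}\label{Eq_Converse}
NF\le\sum_{k=1}^N H(Z_k)+H(\bX)\le F+LTF .
\end{equation}
Thus $T\ge(N-1)/L$.
\end{proof}

The converse does not use divisibility. It also holds if a vanishing error
probability is allowed, since Fano's inequality only adds $o(F)$ to the bound.

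Up to the sign of the diagonal entries, $U_1,\dots,U_N$ are the columns of the
delivery table of \cite{SK}. Identity \eqref{Eq_ZeroSum} is symmetric in the
users, so the user who overhears a sum need not be the one who cached that part
of the files. This is why the $N$ rows need no separate treatment, and why
$(N-1)/L$ channel inversions take the place of $N(N-1)/L$ zero-forcing designs.

\subsection{Problem Parameters: $K=N$, $M=1/N$, Any $L\le N-1$}

Step \eqref{Eq_Step} uses no property of the messages. It gives any $L$ users in
$[N-1]$ arbitrary rows of a common length $m$, and gives user $N$ their sum, in
$m$ channel uses. When $L$ does not divide $N-1$ we apply it to overlapping
groups. The next example has the parameters and the groups of
\cite[Example 3]{SK}.

\begin{examp}
Let $N=4$ and $L=2$, with the caches of Example \ref{Ex_1}. Attach the vectors
$(1,0)$, $(0,1)$, $(1,1)$ to the groups $\{1,2\}$, $\{2,3\}$, $\{3,1\}$. For
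$k\le3$, cut $U_k$ into halves $(a_k,b_k)$ and expand it in the vectors of the
two groups that contain $k$. For instance, $U_1=(a_1-b_1)(1,0)+b_1(1,1)$.
Sending the coefficients by \eqref{Eq_Step} gives the following receptions.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Vector & User 1 & User 2 & User 3 & User 4\\ \hline
$(1,0)$ & $a_1-b_1$ & $a_2$ & -- & $s_1=a_1-b_1+a_2$\\ \hline
$(0,1)$ & -- & $b_2$ & $b_3-a_3$ & $s_2=b_2+b_3-a_3$\\ \hline
$(1,1)$ & $b_1$ & -- & $a_3$ & $s_3=b_1+a_3$\\ \hline
\end{tabular}
\end{center}
Each user multiplies its entries by the attached vectors and adds the results.
User $k\le3$ gets $U_k$, and user $4$ gets
$(s_1+s_3,\,s_2+s_3)=U_1+U_2+U_3=-U_4$. The three rows take time $T=3/2$.
\end{examp}

The same rule works for all parameters.

\begin{thm}\label{Thm_2}
Let $K=N$ and $M=1/N$, with distinct requests and channel vectors in general
position. For every $1\le L\le N-1$, the optimal delivery time equals $(N-1)/L$.
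\end{thm}

\begin{proof}
Keep the placement above, and arrange each $U_k$ in the same way as an
$L\times(f/L)$ matrix. Fix $\bv_1,\dots,\bv_{N-1}\in\F_q^L$ in general position,
for instance $\bv_t=\bh_t$. For $t\in[N-1]$ let
$G_t=\{t,t+1,\dots,t+L-1\}\subseteq[N-1]$, with indices taken modulo $N-1$.
Each $k<N$ lies in exactly $L$ of the sets $G_t$, and the corresponding vectors
$\bv_t$ form a basis. So there are rows $u_{k,t}$ of length $f/L$ with
\begin{equation}\label{Eq_Expand}
U_k=\sum_{t:\,k\in G_t}\bv_t\,u_{k,t} .
\end{equation}
For each $t$, use step \eqref{Eq_Step} to give $u_{k,t}$ to every $k\in G_t$,
and thereby $s_t=\sum_{k\in G_t}u_{k,t}$ to user $N$. Each user $k<N$ recovers
$U_k$ from \eqref{Eq_Expand}, and user $N$ computes
\begin{equation}
\sum_{t=1}^{N-1}\bv_t\,s_t
=\sum_{k=1}^{N-1}\ \sum_{t:\,k\in G_t}\bv_t\,u_{k,t}
=\sum_{k=1}^{N-1}U_k=-U_N .
\end{equation}
The $N-1$ blocks take time $1/L$ each, which meets the bound
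\eqref{Eq_Converse}.
\end{proof}

The uncoded benchmark of \cite{SK} has delivery time
$K(1-M/N)/L=(1+1/N)(N-1)/L$. It therefore exceeds the optimum by exactly the
factor $1+1/N$ for every $L\le N-1$.

\section{Conclusions}\label{Sec_Conc}

For $K=N$, $M=1/N$ and distinct requests, the coded caches turn $N$ independent
files into $N$ messages with sum zero. If the channel vectors are in general
position, suitably scaled channel inversion for $N-1$ of these messages delivers
the last one as well. Together with a count of symbols, this proves both
theorems of \cite{SK}. A change of basis shows that their formula $(N-1)/L$
holds for all $1\le L\le N-1$.

\appendix[The Gaussian Channel]

The results of \cite{SK} are also interpreted there as degrees-of-freedom
statements for a multi-antenna broadcast channel. We record the standard
argument behind this interpretation, which the proofs above do not need. Let
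$y_k=\bh_k^{\top}\bx+z_k$, with fixed $\bh_k\in\mathbb{C}^L$ in general
position, independent unit complex Gaussian noises, and transmit power $P$.
Measure the delivery time by $n\log_2P/F$. Here first $F\to\infty$, with
vanishing error probability, and then $P\to\infty$. For $K=N$, $M=1/N$,
distinct requests and $L\le N-1$, the optimum is again $(N-1)/L$.

For achievability it suffices to implement step \eqref{Eq_Step}. Fix
$0<\epsilon<1/4$, let $P$ be large, and choose a prime $p$ between
$\frac12P^{1/2-\epsilon}$ and $P^{1/2-\epsilon}$. Write the files over $\F_p$
and take $\bv_t=(1,t,\dots,t^{L-1})^{\top}$. These vectors are in general
position since $p\ge N$. As in compute-and-forward \cite{NG}, encode all
messages with the same linear code over $\F_p$, so that a sum of codewords
encodes the sum of the messages. For large $p$, the Gilbert--Varshamov bound
provides long linear codes of relative distance at least $\epsilon$ and rate at
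least $1-2\epsilon$.

Represent the code symbols by $0,\dots,p-1$, and pack them in pairs as real and
imaginary parts. Multiply by $P^{\epsilon/2}$ and solve \eqref{Eq_Step} over
$\mathbb{C}$. The power used is $O(P^{\epsilon}p^2)=O(P^{1-\epsilon})$, which is
below $P$. By rescaling, rounding and reducing modulo $p$, each user in $G$
obtains its codeword and user $N$ obtains their sum, apart from rounding errors.
These errors are independent across channel uses, and have probability below
$\epsilon/4$ for large $P$. The code therefore corrects them with probability
tending to $1$ as $F\to\infty$. Each stream carries at least
$2(1-2\epsilon)\log_2p=(1-2\epsilon)^2\log_2P-O(1)$ bits per channel use.
Letting $P\to\infty$ and then $\epsilon\to0$ gives the delivery time $(N-1)/L$.

For the converse, let $\mathbf{Y}$ collect all the received signals. Fano's
inequality and the capacity $L\log_2P+O(1)$ of a Gaussian vector channel of rank
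$L$ give
\[
NF\le\sum_{k=1}^NH(Z_k)+I(W_1,\dots,W_N;\mathbf{Y})+o(F)
\le F+n\bigl(L\log_2P+O(1)\bigr)+o(F).
\]
In the limit this is the lower bound $(N-1)/L$.

\end{document}
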